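# WHEN THE S-PROCEDURE IS LOSSLESS FOR A FINITE REGULAR SYSTEM OF HERMITIAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We answer, for Hermitian forms and inequality constraints, a question left open by Fradkov at the end of §4 of [1].

Let $F,G_1,\dots,G_m$ be Hermitian forms on $\mathbf C^n$. The S-procedure replaces the first of the following statements by the second:

$$F(x)\ge0\quad\text{whenever}\quad G_1(x)\ge0,\dots,G_m(x)\ge0;\tag{0.1}$$

$$\exists\,\tau_1,\dots,\tau_m\ge0:\quad F(x)-\sum_j\tau_jG_j(x)\ge0\quad\text{for all }x.\tag{0.2}$$

As in [1, §4], we assume that the constraints are *regular*:

$$\exists\,x_0:\quad G_j(x_0)>0,\qquad j=1,\dots,m.\tag{0.3}$$

We call the system $G_1,\dots,G_m$ *lossless* if (0.1) implies (0.2) for every Hermitian form $F$. Equivalently, minimizing any such $F$ on the unit sphere under these constraints leaves no duality gap. This is the property wanted in stability theory, where $F$ depends on a Lyapunov function that has yet to be found.

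Regular systems are lossless for $m=1$ [2] and for $m=2$ [1, 3]; see also [4–6]. Fradkov showed that in general losslessness is equivalent to a condition (E), which asks that a certain cone of matrices be generated by its elements of rank one. He made (E) explicit for $n=2$ and asked how to verify it effectively.

Later work on this question has mainly concerned real forms. Cones defined by equalities were studied by Hildebrand [7] and classified in the real case by Blekherman, Sinn and Velasco [8]. The closest predecessor of the present article is the paper of Argue, Kılınç-Karzan and Wang [9]. They characterize (E) for two real inequalities. For larger real systems they give sufficient conditions, namely that the constraints do not interact (compare [10]) or that they share a linear factor. A test of exactness for one given objective and four complex constraints is due to Ai, Liang and Yuan [11].

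We settle the regular Hermitian case for all $m$ and $n$.

* A system is lossless if and only if (E) holds on every two-dimensional subspace. Thus the case treated in [1] governs all dimensions.
* A system is lossless if and only if each of its consequences (0.1) has a certificate (0.2) of one of three kinds. The certificate uses at most two constraints, or only constraints with a common linear factor, or only constraints on a vector product $\operatorname{Re}\xi\times\operatorname{Im}\xi$, $\xi\in\mathbf C^3$. An equivalent condition involves triples of active constraints.
* For rational data, losslessness can be decided in deterministic polynomial time.

The main theorem is stated in §1. After some algebraic preparation in §2, it is proved in §§3 and 4. The verification procedure occupies §5. The examples in §6 show, among other things, that the reduction to two dimensions fails for real forms and fails without (0.3). Equality constraints, which violate (0.3), are not treated.

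## §1. Geometric Formulation. The Main Theorem

We identify forms with Hermitian matrices, so that $G(x)=x^*Gx$, and put $\langle G,X\rangle=\operatorname{tr}GX$. Spaces of forms are real linear spaces. Planes and hyperplanes in $\mathbf C^n$ are complex subspaces. The case $n=1$ is trivial, so let $n\ge2$.

Let $K$ and $\bar K$ be the cones of positive definite and positive semidefinite matrices. Put

$$Z=\{x:G_j(x)\ge0\ \forall j\},\qquad \Pi=\{X:\langle G_j,X\rangle\ge0\ \forall j\},\qquad M=\Pi\cap\bar K.$$

By (0.3) the interior of $\Pi$ meets $K$. Hence the dual cone $M^*$ consists exactly of the forms satisfying (0.2). It follows [1, Theorem 19] that the system is lossless if and only if

**(E)** every extreme ray of $M$ is generated by a matrix of rank one.

A constraint $G_j$ is *active* at $X\in M$ if $\langle G_j,X\rangle=0$. Let $A(X)$ be the span of the active constraints. Suppose that $X$ has range $R$ and rank $r\ge1$. Then $X\pm\varepsilon Y\in M$ for small $\varepsilon$ precisely when $Y\perp A(X)$ and the range of $Y$ lies in $R$. This gives the standard criterion (compare [12])

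$$X\text{ generates an extreme ray}\iff\dim A(X)|_R=r^2-1.\tag{1.1}$$

The same count shows that a cone cut from $\bar K$ by at most two homogeneous linear equations or inequalities is generated by matrices of rank one.

We shall use two simple descriptions.

The forms vanishing on the hyperplane $c(x)=0$ are the forms $\operatorname{Im}\bar c\,a$, where $a$ is a linear functional. Such a form is zero when $a\in\mathbf Rc$, semidefinite when $a\in\mathbf Cc$, and indefinite of rank two otherwise. The forms vanishing on two given distinct hyperplanes make up a space of dimension two.

The forms vanishing on $\mathbf R^k\times\mathbf C^{n-k}$ are the combinations of

$$\operatorname{Im}\bar x_ix_j,\qquad 1\le i<j\le k.\tag{1.2}$$

Indeed, polarization shows that such a form has $\mathbf C^{n-k}$ in its kernel and a purely imaginary matrix.

**Definition.** A system of forms, or its span $A$, is *elementary* if it is of one of the following types.

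**I.** $\dim A\le2$.

**II.** All forms in $A$ vanish on one hyperplane.

**III.** In suitable linear coordinates, $A$ is the space

$$N=\operatorname{span}\{\operatorname{Im}\bar x_2x_3,\ \operatorname{Im}\bar x_3x_1,\ \operatorname{Im}\bar x_1x_2\}.$$

Constraints of type II are affine on $\{c(x)=1\}$. If $(x_1,x_2,x_3)=p+iq$ with $p,q\in\mathbf R^3$, the three forms spanning $N$ are the components of $p\times q$. In types II and III every form of $A$ has rank at most two. Subsystems of elementary systems are elementary.

**THEOREM 1.** For Hermitian forms $G_1,\dots,G_m$ on $\mathbf C^n$ satisfying (0.3), the following conditions are equivalent.

(a) The system is lossless.

(b) The restriction of the system to every plane satisfies (E). In other words, $M$ has no extreme ray of rank two.

(c) Any three constraints that are active at the same matrix $X\in M\cap K$ form an elementary system.

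(d) Whenever $F$ satisfies (0.1), it satisfies (0.2) with multipliers for which $\{G_j:\tau_j>0\}$ is elementary.

The two formulations of (b) agree because the matrices of $M$ with range in a given plane form a face of $M$. The implications (d)⇒(a)⇒(b) are immediate. We prove (c)⇒(d) in §3 and (b)⇒(c) in §4.

## §2. Forms of Rank Two and the Zeros of a Pencil

Call a space of forms *indefinite* if all its nonzero members are indefinite. By separation, this means that it is orthogonal to some matrix of $K$. The first lemma is a Hermitian version of the classical description of spaces of matrices of rank two (see [13]).

**LEMMA 1.** Let $A$ be an indefinite space of forms of rank at most two. Then $A$ is of type II, or of type III, or else $\dim A=3$ and the forms have a common kernel of codimension two.

**Proof.** We may assume that $S_1=\operatorname{Im}\bar x_1x_2$ belongs to $A$. Relative to $\mathbf C^2\oplus\mathbf C^{n-2}$, write $S_1$ and an arbitrary $S\in A$ as

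$$S_1=\begin{pmatrix}J&0\\0&0\end{pmatrix},\qquad S=\begin{pmatrix}P&B^*\\B&D\end{pmatrix}.$$

For small $t$, the Schur complement $tD-t^2B(J+tP)^{-1}B^*$ of $S_1+tS$ vanishes. Hence

$$D=0,\qquad BJ^{-1}B^*=0,\qquad BJ^{-1}PJ^{-1}B^*=0.$$

Suppose $B\ne0$. The forms $J,P$ and the map $B$ vanish on the range of $J^{-1}B^*$. This range is therefore a line $\mathbf Cv$ with $v\in\mathbf R^2$, and

$$\ker B=\mathbf Cv,\qquad S\text{ vanishes on }\mathbf Cv\oplus\mathbf C^{n-2}.\tag{2.1}$$

If $B=0$ for all $S\in A$, then $A$ is an indefinite space of forms on $\mathbf C^2$, so $\dim A\le3$. When $\dim A\le2$, the remark after (1.1) gives a nonzero common zero in $\mathbf C^2$, and $A$ is of type II.

Otherwise choose $S_2\in A$ with $B\ne0$. By (2.1), after a real change of $x_1,x_2$ and a suitable choice of $x_3$, we have $S_2=\operatorname{Im}\bar x_1x_3$. If $Be_2=0$ for all $S\in A$, then the forms with $B\ne0$ vanish on $x_1=0$. They span $A$, so $A$ is of type II.

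In the remaining case the forms with $Be_2\ne0$ span $A$. Let $S$ be one of them. Subtracting a real multiple of $x_1$ from $x_2$ changes neither $S_1$ nor $N$. So by (2.1) we may write $S=\operatorname{Im}\bar x_2b$.

For each real $s$, the form $S-sS_2$ vanishes on a hyperplane $x_2=tx_1$ with $t$ real. On that hyperplane $tb-sx_3$ is a real multiple of $x_1$. Taking $s=1$ gives

$$b=\kappa x_3+\lambda x_1+\mu x_2,\qquad\kappa\in\mathbf R\setminus\{0\}.$$

For general $s$ we then have $t=s/\kappa$, and $t(\lambda+t\mu)$ is real. Hence $\lambda$ and $\mu$ are real, and $S\in N$. Thus $A\subset N$, and equality holds because $S_1,S_2,S$ are independent. ∎

Let $Z(A)$ be the set of common zeros of a space $A$. A zero $z$ is *simple* if $Sz\ne0$ for every nonzero $S\in A$. The next lemma is a local version of the corollary to Theorem 8 of [1].

**LEMMA 2.** Let $A$ be a two-dimensional indefinite space that has a simple zero and is not of type II. Then every form vanishing on a nonempty relatively open subset of $Z(A)$ belongs to $A$.

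**Proof.** We first show that simple zeros are dense in $Z(A)$. Let $z$ be a zero that is not simple, and choose a basis $S_1,S_2$ of $A$ with $S_1z=0$. If also $S_2z=0$, then $z+\varepsilon z_0$ is a simple zero for any simple zero $z_0$ and any $\varepsilon\ne0$.

If $S_2z\ne0$, choose $u$ with

$$S_1(u)=0,\qquad S_1u\ne0,\qquad u^*S_2z\ne0.$$

This is possible because the zeros of an indefinite form that lie outside its kernel span the whole space. For small $\varepsilon>0$ and a suitable $\theta$, the vector $z'=z+\varepsilon e^{i\theta}u$ lies in $Z(A)$. It is simple, since $S_1z'\ne0$, $u^*S_1z'=0$ and $u^*S_2z'\ne0$.

Suppose now that a form $F\notin A$ vanishes on a nonempty open subset $U$ of $Z(A)$. We may take $U$ to be semialgebraic and to consist of simple zeros. It is then a manifold of real dimension $2n-2$, with tangent spaces

$$T_y=\{u:\operatorname{Re}b_1(u)=\operatorname{Re}b_2(u)=0\},\qquad b_i(u)=y^*S_iu.$$

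By the Lagrange multiplier rule, there is a unique $F_y\in F+A$ with $F_yy=0$. This form is nonzero. It vanishes on $T_y$, because $F_y(y'-y)=F_y(y')=0$ for $y'\in U$.

Assume that $b_1,b_2$ are independent over $\mathbf C$ at some point, and hence on an open part of $U$. There (1.2) shows that $F_y$ is a multiple of $\operatorname{Im}\bar b_1b_2$, so it has rank two. The fibers of the semialgebraic map $y\mapsto F_y$ lie in the kernels, which have real dimension $2n-4$. The image therefore has interior in the affine plane $F+A$. Consequently all minors of order three vanish on $F+A$, and by homogeneity and continuity they vanish on $A$. By Lemma 1, $A$ is of type II, contrary to hypothesis.

The other possibility is that $S_1y=\lambda(y)S_2y$ throughout $U$, where $\lambda$ is smooth and nowhere real. Then $T_y$ is the complex hyperplane $u^*S_2y=0$. Differentiate the identity along $u\in T_y$ and multiply by $u^*$. This gives $S_1(u)=\lambda S_2(u)$, so both real numbers $S_1(u),S_2(u)$ are zero. Again $A$ is of type II, a contradiction. ∎

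**LEMMA 3.** Let $B$ be a space of forms of dimension $k\le3$. The planes on which some nonzero member of $B$ vanishes form a closed semialgebraic set of real codimension at least $4-k$ in the Grassmannian.

**Proof.** Fix $S\ne0$, and consider the pairs $(x,y)$ with $S(x)=S(y)=y^*Sx=0$. If $Sx\ne0$, then $x$ lies in a real hypersurface and $y$ in a complex hyperplane. If $Sx=0$, then $x$ lies in a complex hyperplane and $y$ in a set of positive codimension. In either case the codimension is at least three. Finally, $S$ ranges over a projective space of dimension $k-1$. ∎

## §3. Sufficiency of the Condition on Triples

Assume (c). We first observe that

$$A(X)\text{ is elementary for every }X\in M\cap K.\tag{3.1}$$

Only the case $\dim A(X)\ge4$ needs proof. Choose a basis of $A(X)$ among the active constraints. By (c), any three of its members span a space of forms of rank at most two. A minor of order three is a cubic polynomial on $A(X)$, and each of its monomials involves at most three coordinates. So the minor vanishes identically. Since $A(X)$ is indefinite, Lemma 1 shows that it is of type II.

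**LEMMA 4.** Under (0.3) and (3.1), every $F\in M^*$ satisfies (0.2) with multipliers supported on an elementary subsystem.

**Proof.** For $\varepsilon>0$, consider on $\Pi\cap K$ the function

$$\langle F+\varepsilon I,X\rangle-\log\det X.\tag{3.2}$$

It is at least $\varepsilon\operatorname{tr}X-\log\det X$, so it attains its minimum at some $X_\varepsilon$. Since the constraints are linear,

$$F+\varepsilon I=X_\varepsilon^{-1}+\sum_j\tau_jG_j,\qquad\tau_j\ge0,$$

where only constraints active at $X_\varepsilon$ occur. Evaluation at $x_0$ shows that the multipliers stay bounded as $\varepsilon\to0$. Pass to the limit along a sequence on which the multipliers converge and the active set is constant. ∎

**Proof of (c)⇒(d).** In view of Lemma 4 it suffices to prove (E), for then (0.1) implies $F\in M^*$.

Suppose that $X$ generates an extreme ray of $M$ and has range $R$ of dimension $r\ge2$. Let $F$ be a nonnegative combination of the constraints active at $X$. By Lemma 4,

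$$F=P+\sum\tau_jG_j,\qquad P\in\bar K,$$

with the sum taken over an elementary subsystem. Since $\langle F,X\rangle=0$, we have $P|_R=0$, and every constraint with $\tau_j>0$ is active at $X$.

The restrictions $F|_R$ thus form a convex cone that spans $A(X)|_R$ and is covered by finitely many spaces $A'|_R$, with $A'\subset A(X)$ elementary. Hence $A'|_R=A(X)|_R$ for one such $A'$.

By (1.1) this space has dimension $r^2-1\ge3$, so $A'$ is not of type I. Its orthogonal complement on $R$ is $\mathbf RX$, so $A'$ has no nonzero common zero in $R$. But a space of type II or III vanishes on a real subspace of real codimension at most three, and such a subspace meets $R$ nontrivially. This contradiction proves (E). ∎

## §4. The Faces of the Cone and the Reduction to Two Dimensions

Throughout this section we assume (0.3) and (b). The difficulty is that (b) concerns only matrices of rank two, and a face of $\Pi$ could conceivably contain none of them. We shall move from face to face and show that all relevant faces are detected on planes.

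For a face $\Phi$ of $\Pi$, let $A_\Phi$ be the span of the constraints that vanish on it. Then $\dim A_\Phi=\operatorname{codim}\Phi$, and the relative interior of $\Phi$ is

$$\operatorname{ri}\Phi=\{X\in A_\Phi^\perp:\ \langle G_j,X\rangle>0\text{ for all }G_j\notin A_\Phi\}.$$

By (0.3), the constraints vanishing on $\Phi$ generate a pointed cone. The faces of this cone correspond to the faces of $\Pi$ that contain $\Phi$. A *facet* of $\Phi$ is a face of codimension one in $\Phi$.

Call $\Phi$ *inner* if it meets $K$. In that case $\operatorname{ri}\Phi$ also meets $K$, and $A_\Phi$ is indefinite.

Call an inner face of codimension at most two *visible* if $\operatorname{ri}\Phi$ contains a matrix $X\in\bar K$ of rank two such that $A_\Phi$ restricts injectively to the range of $X$.

The cone $\Pi$ itself is visible, by (0.3). Any face containing a visible face $\Phi$ is also visible. Indeed, perturbing $X$ within its range produces any prescribed small values of the forms in $A_\Phi$.

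**Proposition 1.** Let $\Psi$ be a visible face of codimension two, and let $\Theta$ be an inner facet of $\Psi$. Then $A_\Theta$ is of type II or III, and every face of codimension two containing $\Theta$ is visible.

**Proof.** Put $A=A_\Psi$.

*Step 1. The use of (b).* Call $z,w\in Z(A)$ *transversal* if the real-linear map $S\mapsto w^*Sz$ from $A$ to $\mathbf C$ is bijective. In that case the matrices of $\bar K\cap A^\perp$ with range in $\operatorname{span}(z,w)$ are exactly $\alpha zz^*+\beta ww^*$ with $\alpha,\beta\ge0$. Those lying in $M$ form a face of $M$. So (b) gives

$$z,w\text{ transversal},\quad \alpha zz^*+\beta ww^*\in M\text{ for some }\alpha,\beta>0\quad\Longrightarrow\quad z,w\in Z.\tag{4.1}$$

On the range of a matrix witnessing the visibility of $\Psi$, the cone $\bar K\cap A^\perp$ is two-dimensional. That matrix is therefore $z_0z_0^*+w_0w_0^*$, with $z_0,w_0$ transversal. In particular, both are simple zeros.

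Transversality and membership in $\operatorname{ri}\Psi$ persist when $z_0,w_0$ move slightly in $Z(A)$. By (4.1), $Z$ contains neighborhoods of both points in $Z(A)$.

*Step 2. The space $A$ is of type II.* Suppose not. By Lemma 2 we can move $z_0$ so that $G_j(z_0)>0$ for all $G_j\notin A$. For a basis $S_1,S_2$ of $A$, put

$$b_i(w)=z_0^*S_iw,\qquad Q=\operatorname{Im}\bar b_1b_2.$$

Since $z_0$ is simple, $Q\ne0$. Also $Qz_0=0$, so $Q\notin A$. By Lemma 2, the vectors $w$ with $Q(w)\ne0$ are dense in $Z(A)$. Each of them is transversal to $z_0$, and $z_0z_0^*+\varepsilon ww^*\in M$ for small $\varepsilon>0$. Hence $Z(A)\subset Z$.

The cone $\bar K\cap A^\perp$ is generated by matrices of rank one, so it lies in $\Psi$. Then $K\cap A^\perp$, being open in $A^\perp$, lies in $\operatorname{ri}\Psi$. This contradicts the existence of $\Theta$.

*Step 3. Two normal forms.* We now know that $A$ is spanned by $\operatorname{Im}\bar ca_1$ and $\operatorname{Im}\bar ca_2$. As $A$ is indefinite, $a_1,a_2$ are independent over $\mathbf R$ modulo $\mathbf Cc$. If they are dependent over $\mathbf C$ modulo $\mathbf Cc$, we can make them proportional by adding real multiples of $c$. Thus, in suitable coordinates, one of two cases occurs:

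$$(\alpha)\quad A=\operatorname{span}\{\operatorname{Im}\bar x_1x_2,\ \operatorname{Im}\bar x_1x_3\},\qquad Y=\mathbf R^3\times\mathbf C^{n-3};$$

$$(\beta)\quad A=\operatorname{span}\{\operatorname{Re}\bar x_1x_2,\ \operatorname{Im}\bar x_1x_2\},\qquad Y=\{x_2=0\}.$$

Put $H=\{x_1=0\}$. Up to a complex factor, every vector of $Z(A)$ lies in $H$ or in $Y$. Two vectors of $H$ are never transversal, nor are two vectors of $Y$. A pair $h\in H$, $y\in Y$ is transversal exactly when $y_1\ne0$ and, in addition, $\operatorname{Im}\bar h_2h_3\ne0$ in case $(\alpha)$, or $h_2\ne0$ in case $(\beta)$.

We may therefore take $z_0\in H$ and $w_0\in Y$. After a small displacement, every constraint not identically zero on $H$ is positive at $z_0$, and every constraint not identically zero on $Y$ is positive at $w_0$.

Among the constraints outside $A$, let $\mathcal H$ be the set of those vanishing on $H$, and $\mathcal Y$ the set of those vanishing on $Y$. These sets are disjoint, because $z_0z_0^*+w_0w_0^*\in\operatorname{ri}\Psi$. Put

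$$H_+=\{h\in H:G(h)>0\ \forall G\in\mathcal Y\},\qquad Y_+=\{y\in Y:G(y)>0\ \forall G\in\mathcal H\}.$$

For $h\in H_+$ and small $\varepsilon>0$, we have $w_0w_0^*+\varepsilon hh^*\in M$. The vectors transversal to $w_0$ are dense in $H_+$, so (4.1) applies to a dense subset. The same reasoning applies to $Y_+$. Since $Z$ is closed,

$$\overline{H_+}\subset Z,\qquad\overline{Y_+}\subset Z.\tag{4.2}$$

*Step 4. The conclusion holds for every inner facet $\Theta'$ of $\Psi$ such that $A_{\Theta'}$ vanishes on $H$ or on $Y$.* Let $\Psi'\supset\Theta'$ have codimension two, and take $X'\in K\cap\operatorname{ri}\Psi'$.

Suppose that $A_{\Theta'}$ vanishes on $H$, so that it is of type II. One step of Cholesky elimination gives

$$X'=ee^*+W,\qquad e\notin H,\quad W\in\bar K,\quad\operatorname{range}W=H.\tag{4.3}$$

Consider $ee^*+thh^*$, with $h\in H$ near $z_0$ and $t$ large. The constraints vanishing on $H$ take the same values on it as on $X'$, and all other constraints are positive on it. So it lies in $\operatorname{ri}\Psi'$. By the normal forms of Step 3, applied to $A_{\Psi'}$, the pair $h,e$ is transversal for generic $h$. Thus $\Psi'$ is visible. In case $(\beta)$ the same argument applies with $Y$ in place of $H$.

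In case $(\alpha)$, if $A_{\Theta'}$ vanishes on $Y$, then $A_{\Theta'}=N$ by (1.2). Choose $e=p+iq\in\mathbf C^3$ on which the forms of $N$ take the same values as on $X'$. These values are not all zero, so $p\times q\ne0$. As before, $ee^*+tyy^*\in\operatorname{ri}\Psi'$ for $y\in Y$ near $w_0$ and large $t$.

Choose $y$ so that $p$, $q$ and $\eta=(y_1,y_2,y_3)$ are independent. If a form of $N$ vanishes on $\operatorname{span}(e,y)$, its coefficient vector is orthogonal to $p\times q$, $p\times\eta$ and $q\times\eta$, and so is zero. Again $\Psi'$ is visible.

*Step 5. Reduction, and the end of case $(\alpha)$.* It now suffices to prove the following:

$$X\in K\cap A^\perp,\quad\langle G,X\rangle>0\ \ \forall G\in\mathcal H\cup\mathcal Y\quad\Longrightarrow\quad X\in M.\tag{4.4}$$

Indeed, these matrices form an open subset of $A^\perp$, which then lies in $\operatorname{ri}\Psi$. So some $G\in\mathcal H\cup\mathcal Y$ is active at a point of $K\cap\operatorname{ri}\Theta$. Then $A_\Theta=A+\mathbf RG$, and Step 4 applies.

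Given $X$ as in (4.4), write $X=ee^*+W$ as in (4.3). Then $e\in Z(A)\setminus H$, so after a change of phase $e\in Y$. The constraints in $\mathcal H$ vanish on $W$, whence $e\in Y_+\subset Z$. The constraints in $\mathcal Y$ vanish at $e$, whence they are positive on $W$. It remains to show that $W\in M$.

In case $(\alpha)$, the forms in $\mathcal Y$ restrict on $H$ to nonzero multiples of $\operatorname{Im}\bar x_2x_3$. The multiples have the same sign, since all these forms are positive at $z_0$. By (4.2),

$$Z\cap H=H\ \text{ if }\mathcal Y=\varnothing,\qquad Z\cap H=\{h\in H:\pm\operatorname{Im}\bar h_2h_3\ge0\}\ \text{ otherwise}.\tag{4.5}$$

A cone cut from $\bar K$ by one inequality is generated by matrices of rank one. Hence $W$ is a sum of matrices $hh^*$ with $h\in Z\cap H$. This proves the proposition in case $(\alpha)$.

*Step 6. Case $(\beta)$.* If $H\subset Z$, then $W\in M$, and (4.4) holds. By symmetry, (4.4) also holds if $Y\subset Z$. Suppose that neither inclusion holds.

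By (4.2), the set $Y_+\cap\{x_1=1\}$ is then a nonempty open polyhedron different from the whole affine space $Y\cap\{x_1=1\}$. Take $e$ in the relative interior of one of its facets. The constraints of $\mathcal H$ vanishing at $e$ are proportional on $Y$, and therefore proportional modulo $A$.

Let $W\in\bar K$ have range $H$. For large $t$, the matrix $ee^*+tz_0z_0^*+W$ is positive definite and lies in the relative interior of a facet $\Theta'$ of $\Psi$, with $A_{\Theta'}$ vanishing on $H$. At least three faces of codimension two contain $\Theta'$. By Step 4, all of them are visible.

The map $\operatorname{Im}\bar x_1a\mapsto a|_H$ identifies $A_{\Theta'}$ with a real three-dimensional space of functionals on $H$. Such a space contains at most one complex line. So at least two of our faces fall under case $(\alpha)$, with the same hyperplane $H$. Their spaces of functionals are spanned by $a,a'$ and by $a,a''$, where $a,a',a''$ are independent over $\mathbf R$.

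Apply (4.5) to both faces. Since $H\not\subset Z$, we obtain, after adjusting signs,

$$Z\cap H=\{\operatorname{Im}\bar aa'\ge0\}=\{\operatorname{Im}\bar aa''\ge0\}.$$

On $\{a=1\}$ these are two descriptions of one half-space. Therefore $\operatorname{Im}\bar a(a'-\kappa a'')=0$ for some $\kappa>0$, that is, $a'-\kappa a''\in\mathbf Ra$. This contradicts independence. ∎

**Proposition 2.** Let $\Phi$ be a visible face of codimension $k\le1$. Suppose that no matrix of $K$ lies both on a visible facet of $\Phi$ and on a facet that is not visible. Then all inner facets of $\Phi$ are visible.

**Proof.** Put $L=A_\Phi^\perp$, and fix $X_*\in K\cap\operatorname{ri}\Phi$. Let $O_1$ be the set of points of $L\cap\bar K$ that violate the inequality defining some visible facet. Define $O_2$ in the same way from the remaining inner facets. Both sets are relatively open.

If $X\in(L\cap\bar K)\setminus\Phi$, the segment from $X_*$ to $X$ leaves $\Phi$ at a positive definite matrix. Hence

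$$O_1\cup O_2=(L\cap\bar K)\setminus\Phi.$$

The two sets are disjoint. To see this, suppose that $X$ violates inequalities of both kinds, and choose $X_1,X_2\in K$ on the corresponding facets. Apart from its endpoints, the broken line $X_1XX_2$ lies outside $\Phi$. Project it toward $X_*$ onto the relative boundary of $\Phi$. We obtain a path in $K$ that runs along this boundary from a visible facet to one that is not visible. The hypothesis excludes such a path.

Let $\Sigma$ be the set of matrices of rank two in $L\cap\bar K$ to whose range $A_\Phi$ restricts injectively. It is a bundle over an open set of planes, with convex fibers of dimension $4-k$. For $k=0$ the base is the whole Grassmannian. For $A_\Phi=\mathbf RG$ the base consists of the planes on which $G$ is indefinite, and so is a continuous image of the connected set $\{G>0\}\times\{G<0\}$. In both cases $\Sigma$ is a connected manifold.

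The closure of $\Sigma$ contains every matrix $zz^*\in L$. This is clear for $k=0$. For $k=1$, a small displacement of $z$ among the zeros of $G$ gives $Gz\ne0$. There is then a zero $w$ of $G$ with $w^*Gz\ne0$, and $zz^*+\varepsilon ww^*\in\Sigma$.

Consider the finitely many spaces $B\supset A_\Phi$ that are spanned by constraints and have dimension $k+1$ or $k+2$. We remove two sets from $\Sigma$.

First remove the matrices on whose range some $B$ of dimension $k+1$ fails to restrict injectively. By Lemma 3 they have codimension at least two.

Next remove the remaining matrices that are orthogonal to some $B$ of dimension $k+2$. Over planes on which $B$ is injective, this imposes two conditions in the fiber. Over the other planes it imposes one condition, and those planes have positive codimension by Lemma 3. So this set also has codimension at least two.

What is left is a connected dense open subset $\Sigma'\subset\Sigma$.

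Suppose that some inner facet is not visible. Then $O_2\ne\varnothing$. Since $L\cap\bar K$ is generated by matrices of rank one, $O_2$ contains such a matrix, and therefore meets $\Sigma'$. Since $\Phi$ is visible, $\Sigma'$ also meets $\operatorname{ri}\Phi$. By connectedness there is a matrix

$$X\in\Sigma'\cap(\overline{O_2}\setminus O_2).$$

It cannot belong to the open set $O_1$. Hence $X\in\Phi$, and $X$ lies on an inner facet that is not visible. But by the construction of $\Sigma'$, the space $A(X)$ has dimension exactly $k+1$ and restricts injectively to the range of $X$. So $X$ lies in the relative interior of that facet and witnesses its visibility, a contradiction. ∎

**Proof of (b)⇒(c).** We begin with an observation:

$(*)$ If $X\in K$ lies on a visible face of codimension two, then all faces of codimension at most two through $X$ are visible.

The constraints active at $X$ generate a cone over a polytope. The faces of $\Pi$ through $X$ of codimensions one, two and three correspond to the vertices, edges and two-dimensional faces of this polytope. Any two edges are joined by a chain of edges in which consecutive members lie on a common two-dimensional face. Proposition 1 carries visibility along such a chain. Every vertex lies on an edge, so $(*)$ follows.

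By $(*)$, Proposition 2 applies to each visible facet $\Phi$ of $\Pi$. Thus all inner facets of such a $\Phi$ are visible.

Next, suppose that $X\in K$ lies on a visible facet $\Phi$ of $\Pi$ and on a second facet. Then $X$ lies on an inner facet of $\Phi$, and by $(*)$ the second facet is visible. So Proposition 2 applies to $\Pi$ itself.

It follows that all inner faces of codimension at most two are visible. By Proposition 1, $A_\Theta$ is of type II or III for every inner face $\Theta$ of codimension three.

For inner faces $\Theta$ of codimension at least four we use induction. The pointed cone of constraints vanishing on $\Theta$ has at least four facets. By the induction hypothesis, each of them spans a space of forms of rank at most two. A minor of order three is thus a cubic on $A_\Theta$ that vanishes on four distinct hyperplanes, so it is zero. By Lemma 1, $A_\Theta$ is of type II.

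We have proved (3.1), and with it (c). Theorem 1 is proved. ∎

## §5. Duality Theorems and the Verification of Condition (E)

**COROLLARY 1.** For a regular lossless system and any Hermitian form $F$,

$$\min_{x\in Z,\ |x|=1}F(x)=\max_{\tau\ge0}\ \lambda_{\min}\Big(F-\sum_j\tau_jG_j\Big),$$

and the maximum is attained with multipliers supported on an elementary subsystem. If all forms of a regular system have rank at least three, the system is lossless if and only if each of its consequences (0.1) already follows from at most two of the constraints.

**Proof.** Apply (d) to $F-vI$, where $v$ is the minimum. For the second assertion, only type I can occur, and Carathéodory's theorem leaves at most two nonzero multipliers. Conversely, regular systems of at most two forms are lossless. ∎

**COROLLARY 2.** Let $G_1,\dots,G_m$ be Hermitian forms satisfying (0.3) on a complex linear space of arbitrary dimension. If their restriction to every plane satisfies (E), then (0.1) implies (0.2) for every Hermitian form $F$.

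**Proof.** Let $F$ satisfy (0.1). For each finite-dimensional subspace containing $x_0$, the multipliers valid on that subspace form a set that is nonempty by Theorem 1 and compact by (0.3). These sets have the finite intersection property. ∎

Condition (c) still involves all $m$ constraints, through the requirement $X\in M$. We now reduce it to conditions on five forms at a time. Call a constraint *redundant* if it is the sum of a positive semidefinite form and a nonnegative combination of the other constraints.

**THEOREM 2.** A regular system without redundant constraints is lossless if and only if, for every nonelementary triple $G_i,G_j,G_k$, there are indices $p,q$, real numbers $\alpha,\beta,\gamma$, and numbers $\sigma,\tau\ge0$ such that

$$\alpha G_i+\beta G_j+\gamma G_k-\sigma G_p-\tau G_q\in\bar K\setminus\{0\}.\tag{5.1}$$

**Proof.** Relation (5.1) prevents the triple from being active at a matrix of $M\cap K$. So sufficiency follows from Theorem 1.

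Conversely, let the system be lossless, so that (3.1) holds. Suppose that $X\in M\cap K$ and $\dim A(X)\ge4$. Then $A(X)$ vanishes on a unique hyperplane $H=\ker c$.

We claim that $H\subset Z$. Otherwise take $h\in H\setminus Z$. At the point where the ray $X+thh^*$ leaves $M$, the active space contains $A(X)$ together with a constraint that is negative at $h$. This contradicts (3.1).

Moreover, $Z$ contains no other hyperplane $\ker c'$. For in that case each constraint $\operatorname{Im}\bar ca$ would be semidefinite on $\ker c'$, so that $a\in\operatorname{span}(c,c')$. Such forms span only three dimensions.

Thus all the spaces $A(X)$, $X\in M\cap K$, of dimension at least four vanish on one and the same hyperplane. A nonelementary triple therefore has a member, say $G_i$, that belongs to none of them.

Let $\Phi=\Pi\cap G_i^\perp$. As $G_i$ is not redundant, some matrix of $\bar K$ violates it and satisfies all the other constraints. Joining this matrix to an interior point of $M$, we find $X_*\in\Phi\cap K$ at which only $G_i$ is active.

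By (c), the polyhedral cone $\Pi\cap\{G_i,G_j,G_k\}^\perp$ misses $K$. Separation and the Farkas lemma give $F_0\in\operatorname{span}(G_i,G_j,G_k)$ and $P\in\bar K\setminus\{0\}$ such that $F=F_0-P$ is a nonnegative combination of constraints.

Minimize (3.2) over $\Phi\cap K$. Modulo $G_i$, the constraints active at the minimum span at most two dimensions. By Carathéodory's theorem,

$$F+\varepsilon I=X_\varepsilon^{-1}+\lambda G_i+\sigma G_p+\tau G_q,\qquad\sigma,\tau\ge0,\quad p,q\ne i.$$

Pairing with $X_*$ bounds $\sigma$, $\tau$ and $X_\varepsilon^{-1}$, and hence also $\lambda$. A limit along a sequence $\varepsilon\to0$ with fixed $p,q$ gives

$$F_0-\lambda G_i-\sigma G_p-\tau G_q\in P+\bar K,$$

which proves (5.1). ∎

**THEOREM 3.** There is a deterministic algorithm that, given Hermitian matrices $G_1,\dots,G_m$ with entries in $\mathbf Q(i)$ satisfying (0.3), decides whether the system is lossless. Its running time is polynomial in the bit length of the input, with both $m$ and $n$ variable.

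**Proof.** We use two known results. Solvability of a system of rational polynomial inequalities in a fixed number of real variables is decidable in time polynomial in their number, degrees and bit lengths [14]. The infimum of a convex rational quadratic function on a rational polyhedron is computable in polynomial time [15].

A Hermitian matrix $S$ is positive semidefinite if and only if all coefficients of $\det(tI+S)$ are nonnegative. It is then nonzero if and only if $\operatorname{tr}S>0$. So, as in [16], the first result decides matrix inequalities with a fixed number of unknown multipliers, including (5.1).

*Stage 1.* Delete constraints one at a time, as long as some remaining $G_i$ passes one of the following two tests.

1. It is the sum of a positive semidefinite form and a nonnegative combination of at most three other remaining constraints.
2. The column spaces of some two remaining matrices meet in a line $\mathbf Cv$, and $G_i(x)\ge0$ follows from those other remaining constraints that vanish on $H=v^\perp$.

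There are at most $m^2$ candidate lines in the second test, and each is rational. For a given line, the test asks that $G_i$ be positive semidefinite on $H$ and nonnegative on a polyhedron in $\{v^*x=1\}$. This is a convex quadratic program. Both tests therefore take polynomial time.

Regular systems of type II are lossless by Theorem 1, so only redundant constraints are deleted. Hence $M$ and condition (E) are unchanged.

If the system is lossless, no redundant constraint survives. Indeed, omitting a redundant $G_i$ leaves the same cone $M$. By (d), $G_i$ then has a certificate supported on an elementary subsystem of the other constraints. If that subsystem spans at most three dimensions, the first test applies. Otherwise it vanishes on a hyperplane $v^\perp$. Its column spaces all contain $v$, have dimension at most two, and do not all lie in one plane. Two of them meet exactly in $\mathbf Cv$, so the second test applies.

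*Stage 2.* For each linearly independent triple of remaining constraints, test (5.1) for all $p,q$. If it has no solution, the triple spans an indefinite space. By Lemma 1, this space is elementary exactly when all its minors of order three vanish identically and its common kernel has codimension greater than two. Both properties can be checked directly.

Accept if every such triple satisfies (5.1) or is elementary. An accepted system satisfies (c), and so is lossless. A lossless system has no redundant constraints after Stage 1, and so is accepted by Theorem 2. ∎

## §6. Examples and Counterexamples

**Example 1. Type III cannot be omitted.** Let $D\subset\mathbf R^3$ be a polyhedral cone with nonempty interior. By Theorem 1, the constraints $\operatorname{Re}x\times\operatorname{Im}x\in D$ on $\mathbf C^3$ are lossless, however many facets $D$ has.

Take $D$ to be the positive octant and $F=G_1+G_2+G_3$. The matrix $F-\sum\tau_jG_j$ has trace zero, so (0.2) forces $\tau_1=\tau_2=\tau_3=1$. The three forms are independent and vanish on no common hyperplane.

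**Example 2. A subsystem of a lossless system need not be lossless.** For $n=2$, the positive semidefinite matrices of trace one form a ball $|\xi|\le1$ in $\mathbf R^3$. The matrices of rank one form its boundary, and Hermitian forms become affine functions. Consider

$$\xi_1\ge0,\qquad\xi_2\ge0,\qquad\xi_3\ge0,\qquad\xi_1+\xi_2+\xi_3\ge1.$$

This system is regular and has no redundant constraint. It is lossless, since all vertices of the polyhedron lie on the sphere. The first three constraints alone have a vertex at the center and are not lossless. So the requirement $X\in M$ in (c) cannot be dropped.

**Example 3. The reduction to planes fails over the real field.** The constraints $x_ix_j\ge0$, $1\le i<j\le5$, on $\mathbf R^5$ are regular. Here $M$ consists of the positive semidefinite matrices with nonnegative entries.

Such a matrix of rank two is the Gram matrix of plane vectors with pairwise nonnegative scalar products. After rotating these vectors into the first quadrant, we see that it is a sum of two matrices of rank one from $M$. Thus $M$ has no extreme ray of rank two.

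Nevertheless, the Horn form

$$\Big(\sum_i x_i\Big)^2-4\sum_{i\in\mathbf Z/5}x_ix_{i+1}$$

satisfies (0.1) and does not satisfy (0.2) [17].

**Example 4. Regularity cannot be weakened to the condition that $M$ have interior.** Let $n=3$, and let nine forms define a full-dimensional simplicial cone $\Pi$.

If all nine generators are positive definite, then $M=\Pi$ satisfies (b). It does not satisfy (a), since $Z=\{0\}$ and $F=-I$ violates (0.2).

If instead the generators have rank one and include the three diagonal matrix units, then (a) holds. However, six independent constraints are active at the identity matrix, whereas an elementary space on $\mathbf C^3$ has dimension at most five. Hence (3.1) fails, and therefore so does (c).

## LITERATURE CITED

1. A. L. Fradkov, "Duality theorems for certain nonconvex extremal problems," Sibirsk. Mat. Zh., 14, No. 2, 357–383 (1973).
2. V. A. Yakubovich, "S-procedure in nonlinear control theory," Vestnik Leningrad. Univ., No. 1, 62–77 (1971).
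3. A. L. Fradkov and V. A. Yakubovich, "The S-procedure and the duality relation in nonconvex problems of quadratic programming," Vestnik Leningrad. Univ., No. 1 (1973).
4. I. Pólik and T. Terlaky, "A survey of the S-lemma," SIAM Review, 49, 371–418 (2007).
5. A. Beck and Y. C. Eldar, "Strong duality in nonconvex quadratic optimization with two quadratic constraints," SIAM J. Optim., 17, 844–860 (2006).
6. Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," Math. Oper. Res., 32, 758–768 (2007).
7. R. Hildebrand, "Spectrahedral cones generated by rank 1 matrices," J. Global Optim., 64, 349–397 (2016).
8. G. Blekherman, R. Sinn, and M. Velasco, "Do sums of squares dream of free resolutions?" SIAM J. Appl. Algebra Geom., 1, 175–199 (2017).
9. C. J. Argue, F. Kılınç-Karzan, and A. L. Wang, "Necessary and sufficient conditions for rank-one-generated cones," Math. Oper. Res., 48, 100–126 (2023).
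10. B. Yang, K. Anstreicher, and S. Burer, "Quadratic programs with hollows," Math. Program., 170, 541–553 (2018).
11. W. Ai, W. Liang, and J. Yuan, "On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints," arXiv:2304.04174 (2023).
12. G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," Math. Oper. Res., 23, 339–358 (1998).
13. D. Eisenbud and J. Harris, "Vector spaces of matrices of low rank," Adv. Math., 70, 135–155 (1988).
14. J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals. Part I," J. Symbolic Comput., 13, 255–299 (1992).
15. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "Polynomial solvability of convex quadratic programming," Dokl. Akad. Nauk SSSR, 248, 1049–1051 (1979).
16. L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," J. Global Optim., 10, 351–365 (1997).
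17. M. Hall and M. Newman, "Copositive and completely positive quadratic forms," Proc. Cambridge Philos. Soc., 59, 329–339 (1963).
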